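# Limits of Conic Relaxations of a Single Bilinear Term over Convex Quadratic Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

The convex hull of the graph of a bilinear term over a polytope, taken in the space of all the variables, is second order cone representable. We show that this fails once convex quadratic constraints are present. We give a compact set in 14 variables, defined by linear inequalities and eight convex quadratic inequalities, over which the hull has no semidefinite representation of any size. Any closed convex semialgebraic constraint that is not polyhedral leads to such an example. Further, for each $d$ we give a convex quadratically constrained set in $O(d)$ variables over which the hull cannot be represented by semidefinite cones of arbitrary size together with any finite number of cones of dimension at most $d$, provided these are definable in an o-minimal structure. The case $d=3$ covers exponential and power cones.

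Keywords: quadratically constrained quadratic programs; bilinear terms; semidefinite representations; exponential cones.

## 1 Introduction

This paper concerns quadratically constrained quadratic programs whose only nonconvexity is one product of variables:

$$\begin{array}{ll}\min_{x,\sigma} & c^Tx+c_0\sigma\\ \text{subject to} & \sigma=x_1x_2,\quad x\in\mathcal P.\end{array}\tag{1}$$

Here $\mathcal P\subset\mathbb R^n$ is a nonempty compact convex set, usually given by linear and convex quadratic inequalities. This structure appears whenever a convex relaxation is to be tightened one bilinear term at a time. A convex relaxation of (1) gives the optimal value for every objective exactly when it equals

$$H(\mathcal P):=\operatorname{conv}\{(x,x_1x_2):x\in\mathcal P\}.\tag{2}$$

McCormick [16] and Al-Khayyal and Falk [1] described this hull for boxes, and Linderoth [14] treated certain triangles. Mitchell, Pang and Yu [17] took $\mathcal P$ to be a convex quadratic relaxation of a general problem. They projected it onto the plane of the two factors and derived valid inequalities of the form

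$$(x_j+\alpha x_k)^2\le\text{an affine function of the variables}.\tag{3}$$

The exact hull over a polygon can be obtained from Anstreicher and Burer [3] or Locatelli and Schoen [15], and Müller et al. [19] used planar projections inside a solver. In the full space, Santana and Dey [20] proved that the convex hull of one quadratic equation over any polytope is second order cone representable. Burer and Kılınç-Karzan [6] and Modaresi and Vielma [18] reached similar conclusions, under additional conditions, for one conic quadratic constraint together with one nonconvex quadratic constraint. These results raise the question of whether $H(\mathcal P)$ has an exact conic formulation whenever $\mathcal P$ is convex quadratic.

Scheiderer [22] found the first convex semialgebraic sets with no semidefinite representation. Fawzi [11] added sets of separable states to the list, and Bodirsky et al. [5] added the copositive cones of order at least five. These examples convexify many nonconvex terms simultaneously, and the results concern semidefinite cones only. Fawzi [10], Averkov [4] and Saunderson [21] proved limitations of products of small cones, but there the semidefinite blocks must also be small.

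We show that the answer to the question is negative, even when all the nonlinear constraints defining $\mathcal P$ have the form (3). One bilinear term is enough to rule out semidefinite formulations (Theorem 1). Among closed convex semialgebraic constraints, only polyhedral ones avoid this (Theorem 2). Adding finitely many further types of cone does not repair it, provided they are definable in an o-minimal structure (Theorem 3). In particular, linear, second order, semidefinite, exponential and power cones together do not suffice. We know of no published example of a convex semialgebraic set with this last property.

The theorems are stated in §2. In §3 we use a spline to build a nonnegative quadratic function that is not a sum of squares in a very broad sense. In §4 we show that a conic formulation would produce such a sum of squares. The theorems are proved in §5, and consequences for branching and for box constrained problems are drawn in §6.

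## 2 Conic formulations for a product of variables

We fix an o-minimal structure on the real field, and call a set or function *tame* if it is definable in that structure, with real parameters. The reader may take the sets built from polynomial and exponential inequalities by Boolean operations and projections, which form such a structure by Wilkie's theorem [24]. We need only the following facts [8].

* **(T1)** Semialgebraic sets are tame, and so is anything defined from tame sets by a first order formula. This includes pointwise limits of tame families of functions.
* **(T2)** A tame family of nonempty sets has a tame selection.
* **(T3)** A tame subset of $\mathbb R$ is a finite union of points and intervals. A tame function of $\lambda>0$ that is bounded near $0$ has a limit as $\lambda\to0$.
* **(T4)** A tame function on an open set is continuous on a dense open subset.

A *$d$-cone* is a product

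$$\mathcal C=\mathbb S^N_+\times C_1\times\cdots\times C_r,$$

where $\mathbb S^N_+$ is the positive semidefinite cone and each $C_k$ is a tame closed convex cone in $\mathbb R^d$. There is no bound on $N$ or $r$. A set is *$\mathcal C$-representable* if it has the form

$$R=\{\pi Z: Z\in\mathcal C,\ AZ=b\}\tag{4}$$

for linear maps $\pi$ and $A$. Free variables, linear inequalities, second order cones and multiple semidefinite blocks can all be absorbed into the first factor. Thus $0$-cones give the semidefinite representable sets, and $3$-cones also allow exponential and power cones.

Let $\mathbb B$ be the unit ball. We call a convex set $H$ *$d$-inaccessible* if for every $d$-cone $\mathcal C$ there is an $\eta>0$ such that no $\mathcal C$-representable set $R$ satisfies

$$H\subseteq R\subseteq H+\eta\mathbb B.\tag{5}$$

Such a set has no exact formulation by a $d$-cone. Moreover, with the cone fixed, no choice of coefficients makes the error arbitrarily small.

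For comparison, we record what follows from known results. The proposition is used later only for the easy direction of Theorem 2.

**Proposition 1.** *If $\mathcal P$ is a polytope then $H(\mathcal P)$ is second order cone representable. If $\mathcal P$ is any compact convex semialgebraic set then the projection of $H(\mathcal P)$ onto $(x_1,x_2,\sigma)$ is second order cone representable.*

*Proof.* The first statement is a case of the theorem of Santana and Dey [20]. For the second, $x_1x_2$ is affine on horizontal lines. The projected hull is therefore generated by the graph over the boundary of the planar projection of $\mathcal P$, which is a compact semialgebraic set of dimension at most one. Scheiderer [23] proved that the closed convex hull of a one-dimensional semialgebraic subset of $\mathbb R^k$ can be represented by linear matrix inequalities of order at most $1+\lfloor k/2\rfloor$. For $k=3$ these are second order cone constraints. □

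So the three-dimensional hull studied in [17] always has a second order cone description. The situation changes when the other variables are kept. Throughout the paper,

$$(\alpha_1,\alpha_2,\alpha_3,\alpha_4)=(1,-1,1,-1).$$

**Theorem 1.** *Let $\mathcal P$ consist of the points $(x_1,x_2,z,u,v)\in\mathbb R^{14}$ with $0\le x_2\le x_1\le1$ and*

$$z_i\ge0,\qquad z_i^2\le u_i\le1,\qquad (x_1+\alpha_iz_i)^2\le v_i\le1,\qquad i=1,\dots,4.$$

*Then $H(\mathcal P)$ is $0$-inaccessible. In particular, it has no semidefinite representation.*

The parabola is not special here.

**Theorem 2.** *Let $S$ be a nonempty closed convex semialgebraic set. Consider the compact sets $\mathcal P$ defined by finitely many linear inequalities and constraints $\Lambda(x)\in S$, where the maps $\Lambda$ are affine. The following are equivalent.*

1. *$S$ is a polyhedron.*
2. *$H(\mathcal P)$ is second order cone representable for every such $\mathcal P$.*
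3. *$H(\mathcal P)$ is semidefinite representable for every such $\mathcal P$.*

Our main result allows further cones in the formulation.

**Theorem 3.** *For every $d\ge1$ there is a compact convex set $\mathcal P$ with nonempty interior such that $H(\mathcal P)$ is $d$-inaccessible. The set has at most $9d+47$ variables. It is defined by linear inequalities and at most $18d+58$ inequalities of the form (3) with $\alpha\in\{0,\pm1\}$.*

The number of variables must grow linearly with $d$, because $H(\mathcal P)$ is a slice of a semialgebraic cone in $\mathbb R^{n+2}$.

## 3 A quadratic function built from a spline

Let $I=\{1,3\}$, $J=\{2,4\}$, $(\gamma_1,\dots,\gamma_4)=(1,3,3,1)$ and $b_i(t)=\alpha_i(t-i)$. Then

$$\sum_{i\in I}\gamma_ib_i(t)^2=\sum_{j\in J}\gamma_jb_j(t)^2=4t^2-20t+28.\tag{6}$$

For $s\in\mathbb R^4$ and integers $m\ge0$, define

$$f(t,s):=4t^2-20t+28+\sum_{i=1}^4\gamma_i\bigl(s_i^2+2b_i(t)s_i\bigr),\qquad F_m(t,s):=(t-1)^{2m}f(t,s).$$

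By (6),

$$f(t,s)=\sum_{i\in I}\gamma_i(s_i+b_i)^2+\sum_{j\in J}\gamma_j(s_j^2+2b_js_j),\tag{7}$$

and the same identity holds with $I$ and $J$ exchanged.

**Lemma 1.** *$f(t,s)\ge0$ whenever $s\ge0$.*

*Proof.* Write $w_+=\max\{w,0\}$. Minimizing each term of (7) over $s_i\ge0$ gives

$$(t-1)_+^2-3(t-2)_+^2+3(t-3)_+^2-(t-4)_+^2 .$$

This is twice the uniform quadratic B-spline. It equals $(t-1)^2$ on $[1,2]$, $1+2(t-2)(3-t)$ on $[2,3]$, $(4-t)^2$ on $[3,4]$, and zero elsewhere. □

After homogenization, $f$ is a copositive form whose graph consists of four triangles sharing an edge. Drury [9] showed that such a form need not be the sum of a semidefinite form and a form with nonnegative coefficients. We need a stronger property, modelled on the analysis of the Horn form in [5]. It comes from the two intervals on which the spline vanishes.

A *log-monomial* in positive variables is a product $\prod_i s_i^{\beta_i}(\log s_i)^{k_i}$, with real exponents $\beta_i$ and nonnegative integers $k_i$. Distinct log-monomials are linearly independent. The *degree* of a log-monomial in a set $K$ of variables is $\sum_{i\in K}\beta_i$.

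We will use the following *growth test*. Let $g$ be a linear combination of log-monomials, and multiply the variables in $K$ by $\lambda$. The terms of degree $\nu$ in $K$, if there are any, add up to $\lambda^\nu$ times a polynomial in $\log\lambda$. This polynomial is nonzero for a suitable starting point. Hence, if $g=O(\lambda^\mu)$ as $\lambda\to0$ from every starting point, all terms have degree at least $\mu$ in $K$. If the same bound holds as $\lambda\to\infty$, all terms have degree at most $\mu$. Also, if $g$ stays bounded as $s_i\to0$, then every term with $\beta_i=0$ has $k_i=0$.

Let $\mathcal O$ be the ring of real analytic functions of $t\in(0,\infty)$.

**Lemma 2.** *Take the log-monomials in $(s_1,s_3)$ with both exponents in $[0,1)$, and substitute $(s_1,s_3)=(1-t,3-t)$. The resulting functions on $0<t<1$ are linearly independent over $\mathcal O$. The same holds for $(s_2,s_4)=(t-2,t-4)$ on $t>4$.*

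*Proof.* Suppose first that a finite sum $\sum h_{\beta,k}(w)\,w^\beta(\log w)^k$ vanishes for small $w>0$, where $\beta\in[0,1)$ and each $h_{\beta,k}$ is analytic at $0$. A nonzero summand is asymptotic to a nonzero multiple of $w^{\beta+\nu}(\log w)^k$ for some integer $\nu$. These orders of magnitude are distinct, so every $h_{\beta,k}$ is zero.

Now take a relation over $\mathcal O$ on $(0,1)$, and apply this observation with $w=1-t$. The coefficient of each log-monomial in $1-t$ is analytic on $(0,3)$ and vanishes near $1$, so it vanishes on $(0,3)$. Applying the observation to each such coefficient, with $w=3-t$, shows that the relation is trivial. For the second statement use $w=t-4$ and then $w=t-2$. □

**Proposition 2.** *For no $m\ge0$ is $F_m$, on $t>0$ and $s>0$, a finite sum of squares of $\mathcal O$-linear combinations of log-monomials in $s$.*

*Proof.* Suppose $F_m=\|g\|^2$, where $g$ is a vector of such combinations. Then $g$ is bounded as any $s_i\to0$, and $g(t,\lambda s)=O(\lambda)$ as $\lambda\to\infty$. By the growth test, every term of $g$ satisfies

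$$\beta\ge0,\qquad \beta_1+\dots+\beta_4\le1,\qquad k_i=0\ \text{ whenever }\ \beta_i=0.\tag{8}$$

Group the terms of $g$ according to their log-monomial in $s_J$. For $0<t<1$ put $s_i=-b_i(t)>0$ for $i\in I$. Then (7) gives $\|g\|=O(\|s_J\|^{1/2})$ as $s_J\to0$. By the growth test, the coefficient of each log-monomial in $s_J$ of degree less than $\frac12$ vanishes under this substitution. There are two cases.

* Suppose the degree in $J$ lies strictly between $0$ and $\frac12$. By (8), the exponents of $s_1$ and $s_3$ in the coefficient lie in $[0,1)$. Lemma 2 shows that the coefficient is identically zero.
* Suppose the degree in $J$ is zero. By (8), each term either has both exponents in $[0,1)$, or is a multiple of $s_i(\log s_i)^k$ with $i\in I$. The substitution turns the latter into $-b_i(t)(\log s_i)^k$. For $k\ge1$ no other term contributes to $(\log s_i)^k$, again by (8). Lemma 2 therefore leaves only $c_0(t)+c_1(t)s_1+c_3(t)s_3$, and gives
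$$c_0=b_1c_1+b_3c_3\quad\text{for all }t>0.\tag{9}$$

The same argument applies with $I$ and $J$ exchanged, using $t>4$. A term with positive degree in both $I$ and $J$ must then have degree at least $\frac12$ in each, and so exactly $\frac12$ in each. Hence

$$g=c_0(t)+\sum_{i=1}^4c_i(t)s_i+g'(t,s),$$

where every term of $g'$ has degrees $(\frac12,\frac12)$ in $(I,J)$.

We now compare terms in $\|g\|^2=F_m$. The terms of degrees $(1,1)$ give

$$2\,(c_1s_1+c_3s_3)^T(c_2s_2+c_4s_4)+\|g'\|^2=0$$

for all $s>0$. Thus $c_i^Tc_j\le0$ for $i\in I$, $j\in J$ and all $t>0$. The coefficient of $s_4$ gives $c_0^Tc_4=(t-1)^{2m}(4-t)$. With (9), this becomes

$$(t-1)\,c_1^Tc_4+(t-3)\,c_3^Tc_4=(t-1)^{2m}(4-t).$$

At $t=\frac72$ the left side is nonpositive and the right side is positive, a contradiction. □

## 4 Using dilations

Let $T=(0,\infty)^5$, regarded as a group under componentwise multiplication with identity $e$. Its elements are written $\xi=(t,s)$ or $a=(a_0,\dots,a_4)$.

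We say that a function $F$ on $T$ is a *limiting slack* of a convex set $H$ if there are affine functions $\ell_{\epsilon,a}$ and points $p_{\epsilon,\xi}$, depending semialgebraically on $(\epsilon,a)$ and $(\epsilon,\xi)$, such that for all $a,\xi\in T$:

1. $\ell_{\epsilon,a}\ge0$ on $H$ and $p_{\epsilon,\xi}\in H$, for all sufficiently small $\epsilon>0$;
2. $\ell_{\epsilon,a}(p_{\epsilon,\xi})\to F(a\xi)$ as $\epsilon\to0$.

This section shows that a set with limiting slack $F_m$ is inaccessible. Passing from a formulation to a factorization of the slack is due, for general cones, to Gouveia et al. [12]. Degenerating a semialgebraic factorization is the method of [22, 11], and the role of dilations and fractional powers comes from [5]. We take limits of the factorization itself, which allows cones that are not semialgebraic. We begin with two standard facts.

**Lemma 3.** *Let the set $R$ in (4) be nonempty, and let the affine function $\ell$ be nonnegative on $R$. There are $\mu\ge0$, $Y_0\in\mathbb S^N_+$ and $Y_k\in\mathbb R^d$ such that every feasible $Z=(Z_0,\dots,Z_r)$ satisfies*

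$$\ell(\pi Z)=\mu+\bigl\|Y_0^{1/2}Z_0^{1/2}\bigr\|_F^2+\sum_{k=1}^rY_k^TZ_k,\qquad Y_k^TZ_k\ge0\quad(k=1,\dots,r).\tag{10}$$

*Proof.* The smallest face of $\mathcal C$ containing all feasible points is a product of faces $\mathcal F_0\times\dots\times\mathcal F_r$, and its relative interior contains a feasible point. Conic duality gives $\ell(\pi Z)=\mu+\sum_{k=0}^r\langle Y_k,Z_k\rangle$ for feasible $Z$, where $\mu\ge0$ and $Y_k$ is nonnegative on $\mathcal F_k$. The face $\mathcal F_0$ consists of the semidefinite matrices with range in some subspace. If $\Pi$ is the orthogonal projection onto that subspace, we may replace $Y_0$ by $\Pi Y_0\Pi\succeq0$. □

The next lemma is a version of the classical description of finite-dimensional translation invariant spaces; see [2].

**Lemma 4.** *Let $g:T\to\mathbb R$ be tame, and suppose the functions $\xi\mapsto g(a\xi)$, $a\in T$, span a space $W$ of finite dimension $\nu$. Then $g$ is a linear combination of log-monomials in $(t,s)$. For each $s$, the function $\tau\mapsto g(\exp\tau,s)$ satisfies a monic homogeneous linear differential equation of order $\nu$ with constant coefficients.*

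*Proof.* Every member of $W$ is tame. By (T4) a basis of $W$ has a common point of continuity, so every member of $W$ is continuous at that point. Since $W$ is invariant under dilations, its members are continuous everywhere.

Point evaluations span the dual of $W$, so the dilation operators $U(a)$ form a continuous representation of $T$ on $W$. Hence $U(a)=\exp(\sum_i(\log a_i)M_i)$ for commuting operators $M_0,\dots,M_4$, and $g(\xi)=(U(\xi)g)(e)$.

Suppose some $M_i$ has a nonreal eigenvalue. The real part of an eigenfunction then restricts, on some line parallel to the $i$th axis, to a nonzero multiple of $\lambda^\beta\cos(\omega\log\lambda+\vartheta)$ with $\omega\ne0$. This function has infinitely many isolated zeros, contrary to (T3). So all eigenvalues are real, and decomposing $W$ into common generalized eigenspaces gives the first statement. The second follows from the Cayley–Hamilton theorem for $M_0$. □

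**Proposition 3.** *Let $H$ be a convex semialgebraic set with limiting slack $F_m$. Then $H$ is $d$-inaccessible for every $d\le2m$.*

*Proof.* Suppose instead that for some $d$-cone $\mathcal C$ and every $\eta>0$ there is a $\mathcal C$-representable set $R_\eta$ satisfying (5). We may assume that $N\ge1$ and that $A$ in (4) is square. The data $(\pi,A,b)$ then lie in a fixed Euclidean space. By (T1) and (T2) they can be chosen as tame functions of $\eta$.

We will work with functions on $T\times T$, which we call kernels. The *rank* of a kernel $G$ is the dimension of the span of the functions $G(a,\cdot)$. A bound on the rank is expressed by the vanishing of determinants, so it is preserved by pointwise limits.

*Step 1: a factorization of $F_m(a\xi)$.* If $\ell_{\epsilon,a}\ge0$ on $H$, then $\ell_{\epsilon,a}+\eta\|\nabla\ell_{\epsilon,a}\|$ is nonnegative on $R_\eta$. Condition (10) is first order, so multipliers $(\mu,Y)$ for this function can be selected tamely in $(\eta,\epsilon,a)$. If $p_{\epsilon,\xi}\in H$, a feasible $Z$ with $\pi Z=p_{\epsilon,\xi}$ can be selected tamely in $(\eta,\epsilon,\xi)$.

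Let the kernels $G_j$ be $\sqrt\mu$ and the entries of $Y_0^{1/2}Z_0^{1/2}$, and let $\Psi_k=Y_k^TZ_k$. Set all of them to zero if $\ell_{\epsilon,a}$ is not valid for $H$ or if $p_{\epsilon,\xi}\notin H$. For each $(\eta,\epsilon)$ we have

$$\operatorname{rank}G_j\le N,\qquad \operatorname{rank}\Psi_k\le d,\qquad \Psi_k\ge0.\tag{11}$$

Wherever the kernels were not set to zero,

$$\sum_jG_j^2+\sum_k\Psi_k=\ell_{\epsilon,a}(p_{\epsilon,\xi})+\eta\|\nabla\ell_{\epsilon,a}\|.$$

Let $\eta\to0$, and then let $\epsilon\to0$. In each limit this identity keeps the kernels bounded at every fixed $(a,\xi)$, so the limits exist by (T3). We obtain tame kernels satisfying (11) and

$$F_m(a\xi)=\sum_jG_j(a,\xi)^2+\sum_k\Psi_k(a,\xi)\qquad\text{for all }a,\xi\in T.\tag{12}$$

*Step 2: making the factorization invariant.* Let $\theta_i(\lambda)\in T$ have $i$th component $\lambda$ and all other components one. For $i=0,\dots,4$ in turn, replace every kernel $G$, including the $\Psi_k$, by

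$$\lim_{\lambda\to0}G\bigl(a\,\theta_i(\lambda)^{-1},\ \theta_i(\lambda)\,\xi\bigr).$$

The substitution does not change the left side of (12), so the limit exists by (T3). The new kernels are tame and satisfy (11) and (12). They are invariant under the $i$th substitution. They keep the invariances obtained earlier, because $T$ is commutative.

After five such limits, each kernel satisfies $G(a\theta^{-1},\theta\xi)=G(a,\xi)$ for all $\theta\in T$. Taking $\theta=a$ gives $G(a,\xi)=G(e,a\xi)$. Put $g_j=G_j(e,\cdot)$ and $\psi_k=\Psi_k(e,\cdot)$. Then

$$F_m=\sum_jg_j^2+\sum_k\psi_k,\qquad\psi_k\ge0.$$

By (11), Lemma 4 applies to each $g_j$, and it applies to each $\psi_k$ with $\nu\le d$.

*Step 3: removing the small cones.* Fix $s$. As $\tau\to0$,

$$0\le\psi_k(\exp\tau,s)\le F_m(\exp\tau,s)=O(\tau^{2m}).$$

All derivatives of $\psi_k(\exp\tau,s)$ of order less than $2m$ therefore vanish at $\tau=0$. This function satisfies a monic homogeneous linear differential equation of order at most $d\le2m$, so it is identically zero. Hence $F_m=\sum_jg_j^2$. Since log-monomials in $t$ belong to $\mathcal O$, this contradicts Proposition 2. □

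## 5 Constructing the constraints

For semialgebraic $\mathcal P$, the set $H(\mathcal P)$ is semialgebraic by the theorems of Carathéodory and Tarski. It remains to exhibit $F_m$ as a limiting slack. Both constructions impose $0\le x_2\le x_1$, so every point of the graph satisfies

$$\sigma\le x_1^2.\tag{13}$$

As in [17], we write products as differences of squares. The one inequality (13) then controls the product of $x_1$ with any number of much smaller variables.

### 5.1 Eight curved constraints

Let $D$ be a compact convex semialgebraic subset of the plane with the following two properties:

* every $(w,r)\in D$ satisfies $r\ge w^2$;
* for some constant $M$, with $h(w)=w^2+Mw^3$, we have $(w,h(w))\in D$ for all small $w>0$.

Define $\mathcal P_D\subset\mathbb R^{14}$ by $0\le x_2\le x_1\le1$ and

$$z_i\ge0,\qquad(z_i,u_i)\in D,\qquad(x_1+\alpha_iz_i,\ v_i)\in D,\qquad i=1,\dots,4.$$

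**Lemma 5.** *The function $F_0=f$ is a limiting slack of $H(\mathcal P_D)$.*

*Proof.* Put $\phi(x_1,z)=f(a_0x_1/\epsilon^2,\ a_1z_1/\epsilon^3,\dots,a_4z_4/\epsilon^3)$. Then

$$\phi=A_0x_1^2+\sum_{i=1}^4\bigl(A_iz_i^2+2\alpha_iB_ix_1z_i\bigr)+L(x_1,z),$$

where $L$ is affine and

$$A_0=4a_0^2\epsilon^{-4},\qquad B_i=\gamma_ia_0a_i\epsilon^{-5},\qquad A_i=\gamma_ia_i^2\epsilon^{-6}.$$

Define

$$\ell_{\epsilon,a}=\sum_{i=1}^4(A_i-B_i)u_i+\sum_{i=1}^4B_iv_i-\Bigl(\sum_{i=1}^4B_i-A_0\Bigr)\sigma+L(x_1,z).$$

We have $2\alpha_ix_1z_i=(x_1+\alpha_iz_i)^2-x_1^2-z_i^2$. So $\ell_{\epsilon,a}$ equals $\phi$ when $u_i=z_i^2$, $v_i=(x_1+\alpha_iz_i)^2$ and $\sigma=x_1^2$.

For small $\epsilon$ we have $A_i\ge B_i$ and $\sum_iB_i\ge A_0$. The first property of $D$ and (13) then give $\ell_{\epsilon,a}\ge\phi$ on the graph, and $\phi\ge0$ there by Lemma 1. Hence $\ell_{\epsilon,a}\ge0$ on $H(\mathcal P_D)$.

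For $\xi=(t,s)$, let $p_{\epsilon,\xi}$ have components

$$x_1=x_2=\epsilon^2t,\quad z_i=\epsilon^3s_i,\quad u_i=h(z_i),\quad v_i=h(x_1+\alpha_iz_i),\quad\sigma=x_1^2.$$

For small $\epsilon$ the arguments of $h$ are small and positive, so this point lies on the graph. The cubic term of $h$ contributes $O(\epsilon^{-6}\epsilon^9)+O(\epsilon^{-5}\epsilon^6)$ to $\ell_{\epsilon,a}$. Therefore $\ell_{\epsilon,a}(p_{\epsilon,\xi})=f(a\xi)+O(\epsilon)$. □

*Proof of Theorem 1.* Take $D=\{(w,r):w^2\le r\le1\}$ and $M=0$, and apply Lemma 5 and Proposition 3. □

*Proof of Theorem 2.* Statement 1 implies statement 2 by Proposition 1, and statement 2 implies statement 3. Suppose that $S$ is not a polyhedron. Working in its affine hull, we may assume it has nonempty interior.

The boundary of $S$ has a dense, relatively open, semialgebraic subset that is an analytic hypersurface, and this subset has finitely many components. Suppose its second fundamental form vanished everywhere. Each component would lie in a supporting hyperplane, so finitely many supporting hyperplanes would cover the boundary. The set $S$ would then be the intersection of the corresponding halfspaces, contrary to assumption.

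Hence some normal section of $S$ has positive curvature at some point. After scaling, there is an affine map $\Lambda$ defined on the plane such that, near the origin, $\Lambda(w,r)\in S$ if and only if $r\ge h_0(w)$. Here $|h_0(w)-w^2|\le\kappa|w|^3$ for some $\kappa>0$. For a sufficiently small $\zeta>0$, let

$$D=\{(w,r)\in[0,\zeta]^2:\ \Lambda(w+2\kappa r,\ r)\in S\}.$$

We check the two properties, writing $w'=w+2\kappa r$. If $(w,r)\in D$ then $r\ge w'^2(1-\kappa w')\ge w'^2/2$. It follows that $0\le w\le w'(1-\kappa w')$, and so $w^2\le r$. If $r=w^2+6\kappa w^3$ with $w>0$ small, then

$$h_0(w')\le w^2+5\kappa w^3+O(w^4)\le r,$$

so $(w,r)\in D$.

The set $\mathcal P_D$ is defined by linear inequalities and eight affine constraints into $S$. By Lemma 5 and Proposition 3, statement 3 fails for it. □

### 5.2 Multiplying repeatedly by one variable

To obtain $F_m$ for $m>0$ we need products with high powers of $x_1$. Let $m=\lceil d/2\rceil$ and $q=2m+2\le d+3$. The variables are $x_1$, $x_2$, $y_i$ and $w_{ik}$, for $0\le i\le8$ and $0\le k\le q$. The set $\mathcal P$ requires every variable to lie in $[0,1]$, together with $x_2\le x_1$ and

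$$(w_{ik}+\alpha x_1)^2\le y_i+2\alpha w_{i,k+1},\qquad \alpha=\pm1,\quad 0\le i\le8,\quad 0\le k<q,\tag{14}$$

$$w_{i0}^2\le w_{i+4,0},\qquad 1\le i\le4.\tag{15}$$

There are $9(q+2)+2\le9d+47$ variables and $18q+4\le18d+58$ quadratic constraints. All constraints are strict at $x_1=w_{ik}=\frac1{10}$, $x_2=\frac1{20}$, $y_i=\frac12$.

*Proof of Theorem 3.* By Proposition 3, it suffices to show that $F_m$ is a limiting slack of $H(\mathcal P)$.

Consider the linear functions $\rho_i=y_i-\sigma$. On the graph, (13) and (14) give

$$\rho_i\ \ge\ y_i-x_1^2\ \ge\ w_{ik}^2+2\,|w_{i,k+1}-x_1w_{ik}|,\qquad 0\le k<q.$$

Since $0\le x_1\le1$, it follows that

$$\rho_i\ge w_{i0}^2,\qquad |w_{ik}-x_1^kw_{i0}|\le q\rho_i\quad(0\le k\le q).\tag{16}$$

Let $\delta=\epsilon^{q+1}$. Put $\delta_i=\delta$ for $i\le4$ and $\delta_i=\delta^2$ for $i\ge5$. Define the affine function

$$E=\delta+\frac{\rho_0-2\delta w_{00}+\delta^2}{\delta^3}+q\sum_{i=0}^8\frac{\rho_i}{\delta_i}.$$

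By (16), on the graph its first two terms add up to at least

$$\delta+\frac{(w_{00}/\delta-1)^2}{\delta}\ \ge\ |w_{00}/\delta-1|.$$

Write $\hat w_0=1$, and $\hat w_i=w_{i0}/\delta_i$ for $i\ge1$. Using (16) again, every point of the graph satisfies

$$|w_{ik}/\delta_i-x_1^k\hat w_i|\le E\qquad\text{for all }i,k.\tag{17}$$

Now expand

$$F_m(a_0x_1/\epsilon,\ a_1s_1,\dots,a_4s_4)=P_0(x_1)+\sum_{i=1}^4\bigl(P_i(x_1)s_i+P_{i+4}(x_1)s_i^2\bigr).\tag{18}$$

Each $P_i(x_1)=\sum_kP_{ik}x_1^k$ has degree at most $q$, and $P_5,\dots,P_8$ are nonnegative. Let $\Gamma=\sum_{i,k}|P_{ik}|$, so that $\Gamma=O(\epsilon^{-q})$ for fixed $a$. Define

$$\ell_{\epsilon,a}=\sum_{i,k}P_{ik}\,w_{ik}/\delta_i+\Gamma E.$$

On the graph, (17) gives $\ell_{\epsilon,a}\ge\sum_iP_i(x_1)\hat w_i$. By (15), $\hat w_{i+4}\ge\hat w_i^2$ for $1\le i\le4$. So $\ell_{\epsilon,a}$ is at least the value of (18) at $s_i=\hat w_i\ge0$, which is nonnegative by Lemma 1. Thus $\ell_{\epsilon,a}\ge0$ on $H(\mathcal P)$.

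For $\xi=(t,s)$, define $p_{\epsilon,\xi}$ by $x_1=x_2=\epsilon t$, $\sigma=x_1^2$ and

$$w_{00}=\delta,\qquad w_{i0}=\delta s_i,\quad w_{i+4,0}=\delta^2s_i^2\quad(1\le i\le4),$$

$$w_{ik}=x_1^kw_{i0},\qquad y_i=x_1^2+w_{i0}^2\quad(0\le i\le8).$$

For small $\epsilon$ all components lie in $[0,1]$. Constraint (15) holds with equality, and (14) reduces to $w_{ik}^2\le w_{i0}^2$. The point therefore lies on the graph.

At this point $\rho_i=w_{i0}^2$, so the second term of $E$ vanishes and $E=O(\delta)$. The first sum in $\ell_{\epsilon,a}$ equals (18) at $x_1=\epsilon t$, which is $F_m(a\xi)$. Hence

$$\ell_{\epsilon,a}(p_{\epsilon,\xi})=F_m(a\xi)+O(\epsilon^{-q}\delta)=F_m(a\xi)+O(\epsilon).\qquad\square$$

In both constructions, the validity of $\ell_{\epsilon,a}$ depends on $\sigma$ only through (13). Theorems 1 and 3 therefore also hold for the convex hull of $\{(x,\sigma):x\in\mathcal P,\ \sigma\le x_1x_2\}$, which is the hypograph of the concave envelope. Changing the signs of $x_2$ and $\sigma$ gives corresponding examples for the convex envelope.

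## 6 Branching and box constraints

One might hope to recover exactness by subdividing $\mathcal P$ and relaxing each piece separately. No subdivision chosen independently of the objective achieves this.

**Corollary 1.** *Let $\mathcal P$ be the set of Theorem 3, or the set of Theorem 1 with $d=0$. Let $R_1,\dots,R_L$ be nonempty bounded sets, each representable by a $d$-cone, whose union contains the feasible region of (1). Then for some linear objective, the infimum over $R_1\cup\dots\cup R_L$ is strictly smaller than the optimal value of (1).*

*Proof.* Write $R_l=\{\pi_lZ_l:Z_l\in\mathcal C_l,\ A_lZ_l=b_l\}$. The convex hull of the union is

$$R=\Bigl\{\sum_l\pi_lZ_l:\ Z_l\in\mathcal C_l,\ A_lZ_l=\lambda_lb_l,\ \lambda\ge0,\ \sum_l\lambda_l=1\Bigr\},$$

because $\lambda_l=0$ forces $\pi_lZ_l=0$ when $R_l$ is nonempty and bounded. So $R$ is representable by a $d$-cone and contains $H(\mathcal P)$. By the theorem the containment is strict. A point of $R$ outside the compact convex set $H(\mathcal P)$ can be strictly separated from it, and this gives the objective. □

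The function $f$ also applies to problems with only box constraints. Dey and Khajavirad [7] and Khajavirad [13] gave conditions on the sparsity graph under which the lifted hull of a box constrained quadratic program is second order cone or semidefinite representable. The next result shows that being a tree is not sufficient.

**Corollary 2.** *The lifted hull for a star with four leaves,*

$$\operatorname{conv}\bigl\{(t,\ s,\ t^2,\ s_1^2,\dots,s_4^2,\ ts_1,\dots,ts_4):(t,s)\in[0,1]^5\bigr\},$$

*has no semidefinite representation. The same holds if the five coordinates for the squares are only required to be at least those squares.*

*Proof.* Let $\ell_{\epsilon,a}$ be the linearization of the quadratic function $\xi\mapsto f(a\xi/\epsilon)$, and let $p_{\epsilon,\xi}$ be the lift of $\epsilon\xi$. The squares have positive coefficients, so by Lemma 1 the function $\ell_{\epsilon,a}$ is nonnegative on both sets. Since $\ell_{\epsilon,a}(p_{\epsilon,\xi})=f(a\xi)$, Proposition 3 applies with $m=0$. □

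## 7 Conclusions

Second order cones suffice to convexify a bilinear term over a polytope, or over the planar projection of any compact convex semialgebraic set. They do not suffice in the full space of a convex quadratically constrained problem. Nor do semidefinite cones together with any fixed finite list of tame cones. Projecting onto two variables, as in [17], thus avoids a real obstruction.

The results concern exact formulations and formulations over a fixed cone. Arbitrarily accurate relaxations can still be obtained by subdividing the range of $x_1$, and we have not estimated how fast their size must grow. We have also not determined the least number of convex quadratic constraints for which semidefinite representability can fail; Theorem 1 shows that it is at most eight. Finally, our quadratic constraints have rank one, and the proofs do not cover sets in which every nonlinear constraint is strictly convex in all the variables.
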